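# Approximation Schemes for Minimum Resolving Dominating Set and Its Restrained Version on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resolving dominating set of a connected graph dominates every node and identifies every node by its distances to the set. It is restrained if every node outside it also has a neighbor outside it. We give efficient polynomial-time approximation schemes for both minimization problems on graphs excluding a fixed minor. On planar graphs they run in linear time for every fixed accuracy. They rest on a structural theorem: if a fixed topological minor is excluded, every resolving dominating set contains a constant fraction of all nodes. On general graphs of maximum degree $\delta$, we give a greedy $(\ln\delta+2\ln\ln\delta+O(1))$-approximation for the unrestrained problem. Unless $P=NP$, that problem has no $(1-\varepsilon)\ln n$-approximation on $n$-node graphs, and the restrained problem has no $n^{1-\varepsilon}$-approximation. Assuming $P\ne NP$, we determine exactly which classes closed under topological minors admit a scheme and which admit a constant ratio.

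**Index Terms:** Resolving set, Dominating set, Approximation scheme, Minor-free graph

## 1 Introduction

Minimum Resolving Dominating Set is a covering problem that combines a local constraint with a global one. Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, maximum degree $\delta$ and distance function $d$. We consider three conditions on a set $D\subseteq V$.

(i): **Resolving.** For any distinct $u,v\in V$, some $z\in D$ resolves them, that is, $d(z,u)\ne d(z,v)$.

(ii): **Dominating.** Every node outside $D$ has a neighbor in $D$.

(iii): **Restrained.** Every node outside $D$ has a neighbor outside $D$.

Minimizing $|D|$ subject to (i) is Metric Dimension (MD for short). Adding (ii) gives Minimum Resolving Dominating Set (RDS), also called metric-locating-domination [1, 2]. Adding (ii) and (iii) gives Minimum Resolving Restrained Dominating Set (RRDS) [3]. The set $V$ is always feasible, and $opt$ denotes the optimal value.

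Zhang and Zhong [4] obtained a $(1+2\ln(n+1))$-approximation by running the greedy algorithm on a sum of two potential functions. They use the name of the restrained problem, but their definition imposes only (i) and (ii), so their result concerns RDS. We know of no earlier sublogarithmic ratio for RDS or RRDS on planar graphs.

Domination alone has an approximation scheme on planar graphs by Baker's method [5]. The difficulty lies in condition (i), since a node can resolve a pair arbitrarily far away. Díaz et al. [6] proved that MD is NP-hard on planar graphs and explained why Baker's method does not apply to it. MD is NP-hard even at treewidth two [7].

The main results are the following.

- If $G$ excludes a fixed topological minor, then every resolving dominating set has $\Omega(n)$ nodes (Theorem 1).
- If $G$ excludes a fixed minor, then RDS and RRDS have efficient approximation schemes, and MD can be approximated with additive error $\varepsilon n$. For fixed $\varepsilon$, the time is linear on planar graphs (Theorem 2).
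- On general graphs, RDS has a greedy $(\ln\delta+2\ln\ln\delta+O(1))$-approximation (Theorem 3). Unless $P=NP$, the leading constant is optimal and RRDS has no $n^{1-\varepsilon}$-approximation (Theorem 4).
- Assuming $P\neq NP$, a class closed under topological minors admits a scheme for either problem exactly when it excludes a minor. It admits a constant ratio exactly when it is not the class of all graphs (Theorem 7).

Two further results show what the scheme depends on. Without condition (i), the restrained problem is NP-hard to approximate within $n^{1-\varepsilon}$ on $K_6$-minor-free graphs (Theorem 5). Separators of size $O(n^{2/3})$, which give a scheme for domination, do not give even a constant ratio for RDS or RRDS unless $P=NP$ (Theorem 6).

The closest result to Theorem 1 is due to Joret and Rambaud [8]. They bound the order of a minor-free graph by its metric dimension times a polynomial in its diameter. Our bound does not involve the diameter.

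On the algorithmic side, Dawar et al. [9] give schemes on minor-free graphs for minimization problems defined by first-order formulas that are positive in the solution set. Condition (i) involves unbounded distances and condition (iii) is not positive, so their theorem does not apply directly. Once the distances have been bounded, it could replace our last step for RDS. Our argument also covers RRDS, and it protects short distances against deletions in the manner of Dvořák and Lahiri [10].

## 2 Preliminaries

We begin with a short-range version of condition (i). For an integer $r\ge1$, write $d_r(u,v)=\min\{d(u,v),r+1\}$.

**Definition 1.** (*$r$-resolving set*). A node $z$ *$r$-separates $u$ from $v$* if $d(z,u)\le r$ and $d(z,u)<d(z,v)$. A set $X$ is *$r$-resolving* if for any two distinct nodes, some node of $X$ $r$-separates one from the other. Equivalently, the vectors $(d_r(v,x))_{x\in X}$, $v\in V$, are distinct.

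**Definition 2.** (*Weak reachability*). Given a linear order of $V$, let $W_r(v)$ be the set of nodes $x$ for which some $v$–$x$ path of length at most $r$ has $x$ as its smallest node.

**Remarks:**

- We have $v\in W_r(v)\subseteq W_{2r}(v)$.
- If $d(u,v)\le r$, the smallest node of a shortest $u$–$v$ path lies in $W_r(u)\cap W_r(v)$. Hence, for all $u,v$,
$$d_r(u,v)=\min\big(\{r+1\}\cup\{d(u,x)+d(x,v):x\in W_r(u)\cap W_r(v)\}\big).\tag{1}$$

A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. A $K_h$-minor-free graph has no $K_h$ topological minor. We use the following known results, where $h\ge3$ is fixed.

**(F1)** [11] An $n$-node graph with no $K_h$ topological minor has at most $a_hn$ edges, for a constant $a_h$.

**(F2)** [12, 13] For every $r$ there is $w=w(h,r)$ such that every graph with no $K_h$ topological minor has an order with $|W_r(v)|\le w$ for all $v$. For fixed $h$ and $r$, such an order can be found in linear time.

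**(F3)** [14, 15] For every $\eta>0$ there is $r=r(h,\eta)$ such that every $K_h$-minor-free graph $G$ has a random partition of its nodes with two properties. Nodes in the same part are at distance less than $r$ in $G$. Each node has a neighbor in another part with probability at most $\eta$.

**(F4)** [16] For every $q\ge2$, the nodes of a $K_h$-minor-free graph can be partitioned in polynomial time into $q$ sets such that deleting any one leaves treewidth $O_h(q)$. For planar graphs, breadth-first layers modulo $q$ give such a partition in linear time [5].

**(F5)** [17, 18] On graphs of bounded treewidth with marked nodes, a smallest node set satisfying a fixed monadic second-order formula can be found in linear time.

**(F6)** [19] Suppose $|A_i|\le a$ and $|B_i|\le b$ for $i=1,\dots,m$, and $A_j\cap B_i=\emptyset$ if and only if $i=j$. Then $m\le\binom{a+b}{a}$.

The next lemma replaces distant resolving nodes by nearby ones.

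**Lemma 1.** *If $D$ is resolving and $X\supseteq D$ meets every shortest path of length $r$ in $G$, then $X$ is $r$-resolving.*

*Proof.* Let $u\ne v$. After exchanging their names if necessary, some $z\in D$ has $d(z,u)<d(z,v)$. Every node $y$ on a shortest $u$–$z$ path satisfies
$$d(y,u)=d(z,u)-d(y,z)<d(z,v)-d(y,z)\le d(y,v).$$
If $d(z,u)\le r$, take $y=z$. Otherwise take $y\in X$ among the first $r+1$ nodes of the path. In both cases $y$ $r$-separates $u$ from $v$. $\square$

## 3 Approximation scheme

We first show that $opt=\Omega(n)$, and then give an algorithm with small additive error.

### 3.1 A linear lower bound on the optimum

**Theorem 1.** *For every $h\ge3$ there is a constant $C_h$ such that every resolving dominating set $D$ of a connected $n$-node graph with no $K_h$ topological minor satisfies $n\le C_h|D|$.*

*Proof.* Put $r=3h-3$. Let $\mathcal P$ be a maximal family of node-disjoint shortest paths of $G$ that have length $r$ and avoid $D$. A node of $D$ is adjacent to at most three nodes of a shortest path. Each path of $\mathcal P$ has $3h-2$ nodes and $D$ is dominating, so each path has at least $h$ neighbors in $D$.

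We build a simple graph $F$ on $D$, starting with no edges. For each path of $\mathcal P$ in turn, we join two of its neighbors in $D$ that are not yet adjacent in $F$. Each edge can be routed through its own path, so $F$ is a topological minor of $G$ at every stage. In particular $F$ never contains $K_h$, and the required two neighbors always exist. By (F1),
$$|\mathcal P|=|E(F)|\le a_h|D|.$$

Let $X$ consist of $D$ and the nodes on the paths of $\mathcal P$. Then $|X|\le(1+3ha_h)|D|$. By maximality, $X$ meets every shortest path of length $r$. Lemma 1 shows that $X$ is $r$-resolving.

It remains to count the vectors $(d_r(v,x))_{x\in X}$, which we do by a standard argument [8, 20]. Take the order of (F2) for radius $2r$, and put $w=w(h,2r)$ and $U=\bigcup_{x\in X}W_r(x)$. By (1), the vector of $v$ is determined by the set $W_r(v)\cap U$ and the distances from $v$ to its members.

Suppose this set is nonempty, with largest node $y$. Concatenating two paths at $v$ shows that the set is contained in $W_{2r}(y)$. There are at most $|U|\le w|X|$ choices of $y$. Each node of $W_{2r}(y)$ is either absent from the set or at a distance in $\{0,\dots,r\}$ from $v$. As all $n$ vectors are distinct,
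$$n\le1+w(r+2)^w|X|\le\big(1+w(r+2)^w(1+3ha_h)\big)|D|.\qquad\square$$

Neither condition suffices alone: a star has a dominating set of one node, and a path has a resolving set of one node. Theorem 1 also gives a linear kernel for RDS and RRDS on these graphs, because an instance with more than $C_hk$ nodes has no solution of size at most $k$.

### 3.2 The algorithm

Fix one of the problems MD, RDS and RRDS. Adding a single node to a restrained set may force many others into it. The following lemma shows that this effect is small on average.

**Lemma 2.** *Let $D$ be feasible, and let $Z$ be a random set containing each node with probability at most $\eta$. For some outcome of $Z$, there is a feasible set $D'\supseteq D\cup Z$ with $|D'|\le|D|+2\eta n$.*

*Proof.* Conditions (i) and (ii) are preserved under supersets, so for MD and RDS we take $D'=D\cup Z$.

For RRDS, we also add the set $I$ of isolated nodes of $G-(D\cup Z)$. Removing isolated nodes creates no new ones, so $D'$ is restrained. Fix a neighbor $\pi(v)\notin D$ for each $v\notin D$. If $v\in I$, then $\pi(v)\in Z$. Thus the expectation of $|Z|+|I|$ is at most $2\eta n$. $\square$

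From now on, fix a radius $r$ and an order with $|W_r(v)|\le w$ for all $v$, and put $t=\binom{w(r+2)}{w}$. We show that each node depends on boundedly many nodes of a solution. Related Helly-type properties of sparse graphs appear in [21].

**Lemma 3.** *For every $D\subseteq V$ and $u\in V$ there is $T(u)\subseteq D$ with $|T(u)|\le t$ and the following property. Whenever a node of $D$ $r$-separates $u$ from a node $v$, some node of $T(u)$ does so.*

*Proof.* Let $\{z_1,\dots,z_m\}$ be a minimal subset of $D$ with this property, and put $\rho_j=d(z_j,u)$. By minimality, for each $i$ there is a node $v_i$ such that $z_i$ is the only member that $r$-separates $u$ from $v_i$. Hence all $\rho_j$ are at most $r$, and
$$d(z_j,v_i)\le\rho_j\iff j\ne i.$$
Define the following subsets of $V\times\mathbb Z$:
$$A_j=\{(x,\rho_j-d(z_j,x)):x\in W_r(z_j)\},$$
$$B_i=\{(x,s):x\in W_r(v_i),\ d(x,v_i)\le s\le r\}.$$
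By (1), $A_j$ meets $B_i$ exactly when $d(z_j,v_i)\le\rho_j$. Since $|A_j|\le w$ and $|B_i|\le w(r+1)$, (F6) gives $m\le t$. $\square$

For each $x\in W_r(v)$, store a shortest path among the $v$–$x$ paths whose smallest node is $x$. Let $P(v)$ be the set of nodes on the paths stored for $v$. Then $v\in P(v)$ and $|P(v)|\le w(r+1)$. Given a partition $V_1,\dots,V_q$ from (F4), put
$$G_i=G-V_i,\qquad Y_i=\{v:P(v)\cap V_i\ne\emptyset\}\supseteq V_i.$$
Let $d^i_r$ be the distance in $G_i$, truncated at $r+1$.

**Definition 3.** (*Admissible set*). A set $D\subseteq V$ is *$i$-admissible* if

- (a) $Y_i\subseteq D$;
- (b) for any distinct $u,v\notin D$, some $z\in D\setminus Y_i$ has $d_r^i(z,u)\ne d_r^i(z,v)$;
- (c) for RDS and RRDS, every node outside $D$ has a neighbor in $D\setminus V_i$;
- (d) for RRDS, every node outside $D$ has a neighbor outside $D$.

**Lemma 4.** *For each $i$,*

- *(i) $d_r^i(u,z)=d_r(u,z)$ for all $u,z\notin Y_i$;*
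- *(ii) every $i$-admissible set is feasible, and*
- *(iii) for fixed $h,r,q$, a smallest $i$-admissible set can be found in linear time.*

*Proof.* (i) Deleting nodes cannot decrease distances, so we may assume $d(u,z)\le r$. Let $x$ be the smallest node of a shortest $u$–$z$ path. The stored paths from $u$ and $z$ to $x$ have lengths $d(u,x)$ and $d(z,x)$, and both avoid $V_i$.

(ii) A pair containing a node of $D$ is resolved by that node. Every other pair is resolved by (a), (b) and part (i). Conditions (c) and (d) give the remaining requirements.

(iii) The set $V$ is admissible, and every admissible set contains $V_i$. Thus (a)–(d) are conditions on $D\setminus V_i$ in the graph $G_i$, with $Y_i\setminus V_i$ marked. For each $j\le r$, having distance at most $j$ in $G_i$ is a first-order property. So the conditions form a formula depending only on $r$, and (F5) applies. $\square$

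**Algorithm 1**

**Input:** A connected $K_h$-minor-free graph $G$ and $\eta\in(0,1)$

**Output:** A feasible set

1. $r\leftarrow r(h,\eta)$; $w\leftarrow w(h,r)$; $t\leftarrow\binom{w(r+2)}{w}$.
2. $q\leftarrow\lceil((t+1)w(r+1)+1)/\eta\rceil$.
3. Compute the order of (F2) and the sets $P(v)$.
4. Compute the partition $V_1,\dots,V_q$ of (F4).
5. For each $i$, compute a smallest $i$-admissible set.
6. Return the smallest of these $q$ sets.

**Theorem 2.** *Let $h\ge3$ and $\varepsilon\in(0,1)$. On connected $K_h$-minor-free graphs, a deterministic algorithm computes*

- *(i) a solution of size at most $opt+\varepsilon n$ for each of MD, RDS and RRDS, and*
- *(ii) a solution of size at most $(1+\varepsilon)\,opt$ for each of RDS and RRDS.*

*The running time is $f(h,\varepsilon)\,n^{O_h(1)}$ for some function $f$. On planar graphs it is $O_\varepsilon(n)$.*

*Proof.* The output of Algorithm 1 is feasible by Lemma 4. We show that its size is at most $opt+4\eta n$. Let $O$ be an optimal solution.

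First we make $O$ short-range. Take the random partition of (F3), and let $Z$ be the set of nodes with a neighbor in another part. The ends of a shortest path of length $r$ lie in different parts, so $Z$ meets every such path. By Lemmas 1 and 2, there is a feasible $r$-resolving set $D_1$ with
$$|D_1|\le opt+2\eta n.$$

Next we make $D_1$ admissible. For each node $u$, take $T(u)\subseteq D_1$ from Lemma 3. For RDS and RRDS, choose $a(u)\in D_1$ equal or adjacent to $u$. For MD, put $a(u)=u$. Define
$$Q(u)=\{a(u)\}\cup P(u)\cup\bigcup_{z\in T(u)}P(z),\qquad Z_i=\{u:Q(u)\cap V_i\ne\emptyset\}.$$
We have $|Q(u)|\le\eta q$. For a uniformly random $i$, each node therefore lies in $Z_i$ with probability at most $\eta$. Lemma 2 gives an index $i$ and a feasible set $D_2\supseteq D_1\cup Z_i$ with
$$|D_2|\le opt+4\eta n.$$

We check that $D_2$ is $i$-admissible. Condition (a) holds because $Y_i\subseteq Z_i$, and (d) holds because $D_2$ is feasible. For (c), a node $u\notin D_2$ lies outside $Z_i$, so its neighbor $a(u)\in D_1$ lies outside $V_i$.

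For (b), let $u,v\notin D_2$ be distinct. Since $D_1$ is $r$-resolving, we may assume that one of its nodes $r$-separates $u$ from $v$. Then some $z\in T(u)$ does so. As $u\notin Z_i$, we have $z\notin Y_i$. Also $u,v\notin Y_i$, so Lemma 4(i) yields
$$d_r^i(z,u)=d_r(z,u)<d_r(z,v)=d^i_r(z,v).$$

The output therefore has at most $|D_2|$ nodes. Taking $\eta=\varepsilon/4$ proves (i). Taking $\eta=\varepsilon/(4C_h)$ and applying Theorem 1 proves (ii).

Randomness is used only in the analysis. To compute the stored paths, run a breadth-first search of depth $r$ from each node $x$, among the nodes not smaller than $x$. Each node is visited at most $w$ times, so by (F1) this takes linear time. The time bounds now follow from (F2), (F4) and Lemma 4(iii). $\square$

## 4 Greedy approximation algorithm

We now consider RDS on an arbitrary connected graph with $\delta\ge2$. We use the entropy potential of [22, 23], but apply it only to nodes that are already dominated.

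Put $L=\lceil\log_2\delta\rceil$ and $M=L(L+1)$. Let $C_D(v)$ be the class of nodes with the same distances to $D$ as $v$. Call $v$ *dominated* if it is in $D$ or adjacent to $D$. A class containing a dominated node consists of dominated nodes and has size at most $\delta$. Define
$$\Phi(D)=\sum_{v\in V}\phi_D(v),\qquad\phi_D(v)=\begin{cases}\log_2|C_D(v)|&\text{if }v\text{ is dominated},\\ M&\text{otherwise.}\end{cases}$$
Each term is non-increasing in $D$. Write $\Delta_z(D)=\Phi(D)-\Phi(D\cup\{z\})$.

**Lemma 5.** *For every $D\subseteq V$,*

- *(i) $\Phi(D)=0$ if and only if $D$ is resolving and dominating;*
- *(ii) if $\Phi(D)>0$, then $\Delta_z(D)\ge1$ for some $z$, and*
- *(iii) $\sum_{z\in O}\Delta_z(D)\ge\frac{L}{L+1}\Phi(D)$ for every resolving dominating set $O$.*

*Proof.* Part (i) follows from the definition. For (ii), a positive term $\phi_D(z)$ is at least $1$, and it vanishes when $z$ is added.

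(iii) If $v$ is not dominated, some $z\in O$ lowers its term by at least $M-L=\frac L{L+1}M$. Now let $C$ be a dominated class and let $v$ be uniformly random in $C$. Adding $z$ lowers the contribution of $C$ by $|C|$ times the entropy, in bits, of $d(z,v)$. The variables $d(z,v)$, $z\in O$, determine $v$, so their entropies sum to at least $\log_2|C|$. Summing over undominated nodes and dominated classes proves the claim. $\square$

**Theorem 3.** *Start with $D=\emptyset$ and repeatedly add a node maximizing $\Delta_z(D)$ until $\Phi(D)=0$. On connected graphs with $\delta\ge2$, this is a polynomial-time algorithm for RDS with ratio at most*
$$2+\Big(1+\frac1L\Big)\ln\big(M(\delta+1)\big)=\ln\delta+2\ln\ln\delta+O(1).$$

*Proof.* Initially $\Phi=Mn$. By Lemma 5(iii), each step multiplies $\Phi$ by at most $1-\frac{L}{(L+1)opt}$. Hence $\Phi\le opt$ after at most
$$\Big\lceil\Big(1+\frac1L\Big)opt\cdot\ln\frac{Mn}{opt}\Big\rceil$$
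steps. By Lemma 5(ii), at most $opt$ steps remain. Domination gives $n\le(\delta+1)opt$, and the ratio follows. Since $2^{\Phi(D)}$ is an integer of polynomial length, gains can be compared exactly in polynomial time. $\square$

## 5 Hardness of approximation

Throughout this section, $\varepsilon>0$ is fixed and algorithms run in polynomial time. Unless $P=NP$, Set Cover on instances of size $N$, and hence Dominating Set on $N$-node graphs, has no $(1-\varepsilon)\ln N$-approximation [24]. Under the same assumption, Dominating Set on cubic graphs has no approximation scheme [25].

### 5.1 Subcubic graphs and general graphs

**Theorem 4.** *Unless $P=NP$,*

- *(i) neither RDS nor RRDS has an approximation scheme on graphs of maximum degree three;*
- *(ii) RDS has no $(1-\varepsilon)\ln n$-approximation on general graphs, and*
- *(iii) RRDS has no $n^{1-\varepsilon}$-approximation on general graphs.*

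*Proof.* (i) Let $H$ be a cubic graph with $N$ nodes, $m$ edges and domination number $\gamma$. We may assume it is connected. Subdivide every edge with three inner nodes, obtaining $H'$. To each inner node $x$, attach a new triangle $b_xc_xc_x'$ by the edge $xb_x$. The resulting graph $G$ has maximum degree three.

Let $S$ dominate $H$. For each $v\notin S$, select one edge from $v$ to $S$ and take its inner node adjacent to $v$. On every other edge take the middle node. Together with $S$ and all nodes $c_x$, these form a dominating set $D$ of size $|S|+4m$.

The set $D$ is restrained. Each inner node $x$ is adjacent to $b_x$, the nodes $b_x,c'_x$ are adjacent, and each original node outside $S$ has two neighbors outside $D$.

It is also resolving. The only nodes at distance one from $c_x$ are $b_x$ and $c_x'$, which any other $c_y$ resolves. The only node at distance two is $x$. If $x$ is adjacent to an original node $v$, then $v$ is the only original node at distance three from $c_x$.

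Conversely, let $D$ be any resolving dominating set of $G$. It contains $c_x$ or $c_x'$ for every $x$, since no other node resolves this pair. Remove one such node per triangle, and replace any remaining node of that triangle by $x$. This gives a dominating set $D'$ of $H'$ with $|D'|\le|D|-3m$.

Every subdivided edge has an inner node in $D'$. Let $S$ consist of $D'\cap V(H)$ and one endpoint of each edge with at least two inner nodes in $D'$. Then $|S|\le|D|-4m$. Suppose $v\notin S$ is dominated by an inner node of the edge $uv$. If that is the only inner node of $uv$ in $D'$, then $u\in D'$ is needed to dominate the inner node next to $u$. Otherwise $u\in S$ by construction. So $S$ dominates $H$.

Both optima therefore equal $\gamma+4m$. Since $4m=6N\le24\gamma$, a $(1+\varepsilon)$-approximation on $G$ gives a $(1+25\varepsilon)$-approximation on $H$.

(ii) Let $H$ have $N$ nodes and domination number $\gamma$, and take $k=\lceil\log_2N\rceil^2$ disjoint copies of it. Give each node $v$ a new neighbor $v'$. Add $\ell=O(\log N)$ *bit nodes*, and join the nodes $v'$ to distinct sets of bits. Choose these sets so that all contain the first bit and every bit is used. The resulting graph is connected and has $n=N^{1+o(1)}$ nodes.

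The bits form a resolving set: the set assigned to $v'$ is both the set of bits at distance one from $v'$ and the set of bits at distance two from $v$. Hence $opt\le k\gamma+\ell=(1+o(1))k\gamma$.

Conversely, take any dominating set, discard its bits and replace each $v'$ by $v$. The result dominates all $k$ copies. Using the copy with the fewest chosen nodes, a $(1-\varepsilon)\ln n$-approximation gives a $(1-\varepsilon+o(1))\ln N$-approximation on $H$.

(iii) Take a 3-CNF formula with $N$ variables and $m$ clauses, and an integer $k\ge2$. Create a node for each literal, a private adjacent *guard* for each literal, and $2\ell$ bit nodes. Let $F$ be the set of guards and bits. A *demand* is either a singleton of $F$ or the set of literals of a clause. Add the following nodes.

- For each demand $Q$ and each $j\le k$, add adjacent nodes $y_{Q,j},y'_{Q,j}$, and join $y_{Q,j}$ to all of $Q$.
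- For each variable $x$ and each $j\le k$, add a node $p_{x,j}$ adjacent to both literals of $x$.

Join each node of type $y'$ or $p$ to its own *code*, a set of $\ell$ bits containing the first bit. Distinct codes exist for some $\ell\ge2$ with $\ell=O(\log(k(N+m)))$. The graph is connected, and $n=O(k(N+m+\ell))$.

Suppose the formula is satisfiable. Let $D$ consist of $F$ and the true literals, so $|D|=3N+2\ell$. This set is dominating. It is restrained, because each $y$ is adjacent to its $y'$ and each $p_{x,j}$ is adjacent to the false literal of $x$. The nodes outside $D$ are identified as follows.

- A node of type $y'$ or $p$ is adjacent to exactly the $\ell\ge2$ bits of its code.
- For a bit $b$, the node $y_{\{b\},j}$ has $b$ as its only adjacent bit. Its bits at distance two are the code of $y'_{\{b\},j}$ with $b$ removed. This determines the code, since all codes have equal size.
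- Any other node $y$ has no adjacent bit, and its bits at distance two form the code of its $y'$.
- A literal has no adjacent bit and more than $\ell$ bits at distance two. Its guard distinguishes it from the other literals.

Conversely, let $D$ be restrained and dominating with $|D|<k$. For each demand $Q$, some pair $y_{Q,j},y'_{Q,j}$ avoids $D$, so $D$ meets $Q$. Thus $D$ contains $F$ and a literal of every clause. For each variable $x$, some $p_{x,j}$ avoids $D$. It needs a neighbor outside $D$, so $D$ does not contain both literals of $x$. Hence the formula is satisfiable.

Choose $k=(N+m)^c$ with $c$ large in terms of $\varepsilon$. For large formulas, the gap $k/(3N+2\ell)$ exceeds $n^{1-\varepsilon}$. $\square$

The reduction in (i) preserves planarity, and Dominating Set is NP-hard on cubic planar graphs [26]. Thus RDS and RRDS are NP-hard on planar graphs, and Theorem 2(ii) cannot be made exact in polynomial time unless $P=NP$.

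### 5.2 Restrained domination without the resolving condition

**Theorem 5.** *Unless $P=NP$, the minimum size of a restrained dominating set has no $n^{1-\varepsilon}$-approximation on $K_6$-minor-free graphs.*

*Proof.* Given a formula with at most three literals per clause, join each clause to its literals and each literal to its negation. Satisfiability remains NP-hard when this graph is planar [27].

Replace each clause node by $k$ disjoint pairs of adjacent nodes, all joined to the literals of the clause. Give the two literals of each variable $k$ new common neighbors. Call the result $G$.

Replacing each clause node of the planar graph by a clique on its literals preserves planarity. The graph $G$ is a subgraph of one obtained from this planar graph by gluing graphs with at most five nodes along cliques. Hence $G$ has no $K_6$ minor.

The true literals of a satisfying assignment form a restrained dominating set. Conversely, as in Theorem 4(iii), a restrained dominating set of size less than $k$ contains a literal of every clause and no two opposite literals. Taking $k$ to be a sufficiently large power of the formula size gives the gap. $\square$

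### 5.3 Graphs with small separators

Dominating Set has an approximation scheme on every subgraph-closed class with balanced separators of size $O(n^{1-\beta})$, for fixed $\beta>0$ [28, 29]. The corresponding statement fails for our problems.

**Theorem 6.** *There are a constant $c>0$ and a subgraph-closed class with balanced separators of size $O(n^{2/3})$ on which neither RDS nor RRDS has a $c\ln n$-approximation, unless $P=NP$.*

*Proof.* Take a Set Cover instance with optimum $\tau\ge1$. Let $I$ be its number of incidences and $J$ its total number of sets and elements. Put $\Lambda=I+3$ and $T=\Lambda+3+J$. We first build a graph $H$ whose edges all join consecutive *levels*.

- Number the sets and elements from $1$ to $J$. The $j$th receives a *track*, which is a path through levels $0,\dots,\Lambda+2+j$. One extra track runs through levels $0,\dots,T$ and ends at a node $g$.
- If the $j$th incidence is $e\in S$, add a *link* edge from level $j-1$ of track $S$ to level $j$ of track $e$.
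- Link the last node of the $j$th track to level $\Lambda+3+j$ of the extra track.
- For each element $e$, let $u_e$ be the node of its track at level $\Lambda$. Add a leaf $u'_e$ at level $\Lambda$, adjacent to the upper neighbor of $u_e$. We count it as part of track $e$.

Every node has an ascending path to $g$. All ends of links are at least three levels from $\Lambda$, and there is at most one link between any two consecutive levels.

Let $H_0$ be a copy of $H$ without the nodes $u'_e$, together with a path $a_0,\dots,a_T$. Place $a_i$ at level $i$ and join it to all nodes of $H_0$ at levels $i\pm1$. Put $k=|V(H_0)|$ and take copies $H_1,\dots,H_k$ of $H$. Join each node $v$ of these copies to its counterpart $p(v)$ in $H_0$, where $p(u'_e)=p(u_e)$. This is the graph $G$. Extended by the identity on $H_0$, the map $p$ contracts the joining edges and maps all other edges to edges.

*From a solution to a cover.* Consider the pair $u_e,u'_e$ in a copy $H_j$, $j\ge1$. From any node $z$, the shortest walks to $u_e$ and to $u'_e$ that visit $H_0$ have equal length. Thus only nodes $z\in H_j$ can resolve the pair, and for them this common length is $d_{H_0}(p(z),p(u_e))+2$. Let $s$ be the absolute difference between the level of $z$ and $\Lambda$.

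If $s\le1$, the common length is at most five. Unless $z$ is on track $e$, a route inside $H_j$ uses a link and has length at least six, so $z$ does not resolve the pair.

If $s\ge2$, the common length is $s+2$. The distance from $z$ to either node is then $s$ if $H_j$ contains a monotone path to it, and $s+2$ otherwise. From above, such a path exists to both nodes or to neither. From below, none reaches $u'_e$, and one reaches $u_e$ only from track $e$ or from the track of a set containing $e$.

Consequently, the elements whose pairs are resolved by any one node lie in a single set of the instance. Each copy yields a cover, so a resolving set $D$ gives a cover of size at most $|D|/k$.

*From a cover to a solution.* Take all of $H_0$. In every other copy, take $g$ and the bottom nodes of the tracks of an optimal cover. This set is dominating and has size $k(\tau+2)\le3k\tau$. It is restrained, since each unchosen node has a neighbor in its own copy at a level from $1$ to $T-1$.

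Two unchosen nodes with different images under $p$ are resolved by either image. Two with the same image in different copies are resolved by the node $g$ of either copy. The remaining pairs $u_e,u'_e$ are resolved by the chosen bottom nodes. Hence a $\rho$-approximation for RDS or RRDS gives a $3\rho$-approximation for Set Cover. As $G$ has polynomial size, the hardness follows.

*Separators.* Consider $b$ consecutive levels of $G$, and delete their nodes $a_i$. Each remaining component involves at most $b$ tracks, so it has at most $b^2$ nodes in $H_0$. Deleting these leaves components with at most $b^2+b$ nodes. Thus any $b$ consecutive levels induce treewidth $O(b^2)$.

In a subgraph of $G$ with $n'$ nodes, put $b=\lceil(n')^{1/3}\rceil$ and delete the least populated residue class of levels modulo $b$. This removes at most $(n')^{2/3}$ nodes and leaves treewidth $O(b^2)$. Removing one bag of a tree decomposition completes a balanced separator of size $O((n')^{2/3})$. The class of all subgraphs of the graphs $G$ has the required properties. $\square$

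## 6 Application

The preceding results classify both problems on all classes closed under topological minors.

**Theorem 7.** *Assume $P\ne NP$. Let $\mathcal C$ be a class closed under topological minors, and restrict the input to its connected members.*

- *(i) If $\mathcal C$ omits some graph of maximum degree at most three, or equivalently excludes a minor, then RDS and RRDS have efficient approximation schemes.*
- *(ii) If $\mathcal C$ contains all graphs of maximum degree at most three, but not all graphs, then both problems have constant-ratio approximations and neither has a scheme.*
- *(iii) If $\mathcal C$ contains all graphs, then for every fixed $\varepsilon>0$, RDS has ratio $(1+o(1))\ln n$ but not $(1-\varepsilon)\ln n$, and RRDS has ratio $n$ but not $n^{1-\varepsilon}$.*

*Proof.* (i) A graph of maximum degree at most three is a minor of $G$ exactly when it is a topological minor of $G$. Also, every graph is a minor of one with maximum degree at most three. This gives the equivalence, and Theorem 2 applies.

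(ii) The class excludes some $K_h$ as a topological minor. By Theorem 1, the set $V$ is a $C_h$-approximation. Theorem 4(i) rules out a scheme.

(iii) The upper bounds come from Theorem 3 and from the solution $V$. The lower bounds are Theorem 4(ii) and (iii). $\square$

## 7 Conclusion

On graphs excluding a fixed minor, the resolving and dominating conditions together force a solution of linear size. A small fraction of extra nodes then makes the resolving condition short-range, which leads to approximation schemes for RDS and RRDS. Unless $P=NP$, no other class closed under topological minors admits such a scheme.

For MD, our guarantee is only additive. The constants $C_h$ and $f(h,\varepsilon)$ are large, and we have not optimized them. Natural next steps are to find the best constant in Theorem 1 for planar graphs, and a scheme whose dependence on $1/\varepsilon$ is singly exponential.
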